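# Which Design Criteria Decouple the Fusion Inspired Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary linear Gaussian channel is to be designed, under a total power constraint, for fusion with a fixed primary channel. Wang, Wang and Scharf showed that non-interfering subchannels maximize the information gain when the nuisance covariance is a multiple of the identity. We ask for which criteria such a design is optimal when the nuisance covariance merely commutes with the signal covariance. We consider sums $\sum_j f(\gamma_j)$ over the eigenvalues of the signal-to-noise ratio matrix, where $f$ is smooth and $f'>0$. We prove that non-interfering subchannels are optimal for all commuting pairs, dimensions, measurement noise covariances and power budgets if and only if $(1/f')'''\le 0$. Information gain and normalized mean squared error satisfy this condition with equality. The Kullback–Leibler and Chernoff criteria satisfy it strictly. Kiefer's criterion of order $r$ satisfies it exactly when $-1\le r\le0$ or $r\ge1$. When the condition fails, mixing is strictly better in some two-dimensional system with colored measurement noise. The proof rests on an exact formula for the curvature of the criterion at a stationary point.

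## 1. Introduction

We study the two-channel system

$$x=F\theta+u,\qquad y=G\phi+v \tag{1}$$

of Wang, Wang and Scharf [1]. The signal to be estimated, $\theta$, is observed through a fixed primary channel $F$. A second sensor has access to a correlated signal $\phi$, and its matrix $G$ may be chosen subject to $\operatorname{tr}(GG^T)\le P$. Once $x$ is known, the uncertainty in $\phi$ has two parts. One is due to $\theta$ and has covariance $S$. The other is a nuisance and has covariance $N$.

When $N$ is a multiple of the identity, [1] shows that the information gain is maximized by sending each selected eigenmode of $S$ through its own subchannel. Such a design is available whenever $S$ and $N$ commute. This happens, for example, for periodic stationary signals and a shift-invariant primary channel, where the common modes are frequencies. Our question is whether anything can then be gained by mixing modes. The answer depends on the design criterion.

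For a single channel, questions of this kind are settled by convexity and majorization. Palomar, Cioffi and Lagunas [2] showed that a diagonalizing precoder is optimal for Schur-concave functions of the mean squared errors, and optimal up to a rotation for Schur-convex ones. Fiedler [3] showed that $\det(A+B)$, for Hermitian matrices with given spectra, is extremal at commuting pairs. Kleywegt, Milz, Singh and Xie [4] solved the optimal update of one prior information matrix for nonincreasing convex spectral criteria. With a nuisance present, the information gain equals the secrecy rate of a degraded Gaussian wiretap channel. The commuting case of that problem is treated in [5], in a setting that corresponds to white measurement noise and an unrestricted number of outputs.

Here the noise may be colored and the outputs may be few. For smooth criteria $\sum_jf(\gamma_j)$ with $f'>0$, we show that mixing never helps in a commuting system exactly when

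$$\left(1/f'\right)'''\le0\quad\text{on }(0,\infty). \tag{2}$$

Concavity of $f$ is neither necessary nor sufficient for (2). The information gain lies on the boundary of the condition, so the solution of [1] extends to all commuting covariances, up to the ordering of the modes. Averaging the information gain over a fading primary channel violates the condition. We know of no earlier classification of this kind.

Three known ideas enter the proof. Deducing commutation from stationarity under rotations is Fiedler's method [3]. Our test direction is a rescaling of Brockett's double bracket [6]. The final sign comes from a trace inequality of Heinävaara [7, 8]. The new ingredient is the identity in Lemma 1, which connects them.

Section 2 states the problem and reduces it to a search over rotations. Section 3 gives the classification and the optimal channel. Section 4 treats local maxima, Section 5 applies the test to standard criteria, and Section 6 concludes. Proofs are in the appendices.

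*Notation:* We write $[A,B]=AB-BA$. The *orbit* of a real symmetric matrix $K$ is the set of matrices $O^TKO$ with $O$ orthogonal. Divided differences of a function $g$ are written $g[\rho_1,\dots,\rho_k]$, with the usual limits at repeated nodes. Covariances and conditional covariances are written $Q_{zz}$ and $Q_{zz|w}$, and $z_+=\max(z,0)$.

## 2. Overview

### 2.1. Problem Statement

Let $\theta\in\mathbb R^p$, $\phi\in\mathbb R^q$ and $y\in\mathbb R^t$. The following assumptions hold throughout.

- a1) The pair $(\theta,\phi)$ is jointly Gaussian, and $Q_{\theta\theta}\succ0$.
- a2) The noises $u,v$ are centered Gaussian with positive definite covariances, and $u$, $v$, $(\theta,\phi)$ are independent.
- a3) The function $f$ is continuous on $[0,\infty)$ with $f(0)=0$. On $(0,\infty)$ it is four times continuously differentiable and $f'>0$. We put $\psi=1/f'$.

With $M=Q_{\phi\theta}Q_{\theta\theta}^{-1}$, define

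$$S=MQ_{\theta\theta|x}M^T,\qquad N=Q_{\phi\phi|\theta}.$$

Every pair $S,N\succeq0$ occurs. Indeed, take $F=I$ and $Q_{\theta\theta}=Q_{uu}=2I$, and let $\phi$ be $S^{1/2}\theta$ plus independent Gaussian noise of covariance $N$.

As in [1], the part of $y$ not predicted by $x$ is a signal of covariance $GSG^T$ plus a noise of covariance $GNG^T+Q_{vv}$. Let $\gamma_1\ge\dots\ge\gamma_t$ be the eigenvalues of $(GNG^T+Q_{vv})^{-1}GSG^T$. We call them the signal-to-noise ratios (SNRs). The design problem is

$$\text{maximize}\quad D_f(G)=\sum_{j=1}^t f(\gamma_j)\quad\text{subject to}\quad\operatorname{tr}(GG^T)\le P. \tag{3}$$

A maximizer exists by compactness. The choice $f(\gamma)=\frac12\log(1+\gamma)$ gives the information gain $I(\theta;x,y)-I(\theta;x)$.

We say that $G$ has *non-interfering subchannels* if $Q_{vv}$, $GSG^T$ and $GNG^T$ are diagonal in a common orthonormal basis.

### 2.2. A Geometric View of the Criterion

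Put $K=G^TQ_{vv}^{-1}G$. Since $G^T(GNG^T+Q_{vv})^{-1}G=(I+KN)^{-1}K$, we have

$$D_f(G)=\Phi(K):=\operatorname{tr}f\big(S^{1/2}(I+KN)^{-1}KS^{1/2}\big). \tag{4}$$

If $N\succ0$, then $(I+KN)^{-1}K=N^{-1}-(N+NKN)^{-1}\preceq N^{-1}$. Hence, for $j\le\min(t,q)$,

$$\gamma_j\le\text{the $j$th largest eigenvalue of }N^{-1}S. \tag{5}$$

Replacing $G$ by $GO$, with $O$ orthogonal, preserves the power and moves $K$ over its orbit. We therefore study $\Phi$ on an orbit. The usual symmetry argument would average $K$ over sign changes of the modes. It does not apply here even when $\Phi$ is concave, because averaging can raise the rank above $t$ or, with colored noise, increase the required power.

When $K$ and $S$ are invertible, it is convenient to work with $L=K^{-1}$, the measurement noise referred to the input. Maximizing $\Phi$ is then the same as minimizing

$$J(L)=\operatorname{tr}\ell\big(S^{-1/2}(L+N)S^{-1/2}\big),\qquad \ell(\rho)=-f(1/\rho). \tag{6}$$

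Define $g=1/\ell'>0$. Direct differentiation gives

$$g(\rho)=\rho^2\psi(1/\rho),\qquad g'''(\rho)=-\rho^{-4}\psi'''(1/\rho). \tag{7}$$

Thus (2) says that $g'''\ge0$.

## 3. Analytical Solution

At any stationary point of $J$ there is a direction in which the curvature depends only on third divided differences of $g$.

**Lemma 1.** *Suppose that $S\succ0$ and $N\succeq0$ commute. Let $L\succ0$ be a stationary point of $J$ on its orbit. Then there are a symmetric matrix $H\succ0$ and a skew-symmetric matrix $\Omega$ such that $W=[H,L]$ has the following properties.*

*(a) If $W=0$, then $L$ commutes with $S$ and $N$.*

*(b) In an orthonormal eigenbasis of $H$, with eigenvalues $\rho_1,\dots,\rho_q$,*

$$\frac{d^2}{d\tau^2}J\big(e^{\tau\Omega}Le^{-\tau\Omega}\big)\Big|_{\tau=0}=-2\sum_{a,b,c,d}g[\rho_a,\rho_b,\rho_c,\rho_d]\,W_{ab}W_{bc}W_{cd}W_{da}. \tag{8}$$

Proof: See Appendix A.

The terms in (8) can have either sign. Their sum is controlled by the following known result, which says that a nonnegative fourth derivative is inherited by trace functions along lines of Hermitian matrices.

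**Lemma 2** (Heinävaara [7, 8]). *Let $B$ be a Hermitian $q\times q$ matrix. Let $g$ be three times continuously differentiable, with $g'''\ge6\delta\ge0$, on an interval containing $\rho_1,\dots,\rho_q$. Then*

$$\sum_{a,b,c,d}g[\rho_a,\rho_b,\rho_c,\rho_d]\,B_{ab}B_{bc}B_{cd}B_{da}\ \ge\ \delta\operatorname{tr}(B^4).$$

Proof: For completeness, one is given in Appendix B.

Together these lemmas exclude a mixing local optimum when $g'''>0$. A limiting argument covers equality in (2) and singular matrices.

**Lemma 3.** *Suppose that (2) holds and that $S,N\succeq0$ commute. On the orbit of any positive semidefinite matrix, $\Phi$ attains its maximum at a matrix that commutes with $S$ and $N$. Every strict local maximizer on the orbit also commutes with $S$ and $N$.*

Proof: See Appendix C.

Let $(s_i,n_i)$ be the joint eigenvalues of $S$ and $N$, and let $\kappa_i$ be the eigenvalues of $K$. The first assertion of Lemma 3 is the rearrangement inequality

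$$\operatorname{tr}f\big(S^{1/2}(I+KN)^{-1}KS^{1/2}\big)\le\max_{\pi}\sum_{i=1}^q f\!\left(\frac{s_i\kappa_{\pi(i)}}{1+n_i\kappa_{\pi(i)}}\right),$$

where $\pi$ ranges over permutations.

Write $Q_{vv}=U_v\operatorname{Diag}(\sigma_1^2,\dots,\sigma_t^2)U_v^T$, with $U_v$ orthogonal and $\sigma_1^2\le\dots\le\sigma_t^2$. Our main result is the following.

**Theorem 1.** *For a criterion $f$ satisfying a3), the following are equivalent.*

*(i) $(1/f')'''\le0$ on $(0,\infty)$.*

*(ii) For all $q$, $t$, $P>0$, $Q_{vv}\succ0$ and all commuting $S,N\succeq0$, problem (3) has a solution*

$$G^*=U_v\Lambda U^T, \tag{9}$$

*where $\Lambda\in\mathbb R^{t\times q}$ is diagonal and $U$ is an orthogonal matrix that diagonalizes both $S$ and $N$.*

*(iii) For $q=t=2$, $Q_{vv}=\operatorname{Diag}(1,9)$, all $P>0$ and all diagonal $S,N\succ0$, some solution of (3) has non-interfering subchannels.*

Proof: See Appendix D.

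In particular, a criterion that gains nothing from mixing two modes gains nothing from mixing any number of them.

Under (i), it remains to order the modes and allocate the powers $p_k=\Lambda_{kk}^2$. Number the modes as the columns of $U$. Then

$$D_f(G^*)=\sum_{k\le\min(t,q)}f\!\left(\frac{s_kp_k}{n_kp_k+\sigma_k^2}\right),\qquad\sum_kp_k\le P.$$

For the information gain each term is concave in $p_k$. If $S\neq0$, the Karush–Kuhn–Tucker conditions give $p_k=0$ when $s_k=0$, and otherwise

$$p_k=\frac{2\sigma_k^2\,(e_k-1)_+}{2n_k+s_k+\sqrt{s_k^2+4n_k(n_k+s_k)e_k}},\qquad e_k=\frac{s_k}{2\mu\sigma_k^2}, \tag{10}$$

where $\mu>0$ is fixed by $\sum_kp_k=P$. For $n_k=1$ this is the mercury/waterfilling rule of [1].

The best ordering for the information gain is explicit if the modes can be numbered with $s_k$ nonincreasing and $n_k$ nondecreasing. The derivative of $\log(1+s\kappa/(1+n\kappa))$ in $\kappa$ is $s/\{(1+n\kappa)(1+(n+s)\kappa)\}$, which increases with $s$ and decreases with $n$. Pairwise exchanges then show that this numbering is optimal. This includes the isotropic case of [1]. In general, the best ordering depends on the power.

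**Example 1.** Let $t=1$, $\sigma_1^2=1$, $S=\operatorname{Diag}(1,100)$ and $N=\operatorname{Diag}(0,10)$. The two modes offer the SNRs $P$ and $100P/(1+10P)$. The second mode is selected for $P<9.9$, and the first for $P>9.9$.

The hypothesis that $S$ and $N$ commute cannot be removed for any criterion.

**Proposition 1.** *Let $f$ satisfy a3), let $t=q$, and suppose that $S,N\succ0$ do not commute. For all sufficiently large $P$, no solution of (3) has non-interfering subchannels.*

Proof: See Appendix E.

## 4. Implications for Gradient Search

The algorithms of [1] climb the criterion on the sphere $\operatorname{tr}(GG^T)=P$, so local maxima also matter. By (4), channel matrices with the same $K$ are equivalent. We therefore call a local maximizer $G$ *strict* if every nearby point of the sphere with a different $K$ has a smaller value of $D_f$.

**Theorem 2.** *Suppose that (2) holds and that $S$ and $N$ commute. Let $G$ be a local maximizer of $D_f$ on the sphere. Then $G^TQ_{vv}^{-1}G$ commutes with $S$ and $N$ in each of the following cases:*

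*(a) the local maximizer is strict;*

*(b) the inequality (2) is strict everywhere, $S\succ0$, and $G$ has rank $q$.*

Proof: See Appendix C.

In either case, $Q_{vv}^{-1/2}G$ has a singular value decomposition whose right singular vectors are common eigenvectors of $S$ and $N$. After whitening and a rotation, each output carries at most one mode. Case (a) applies to the information gain. The theorem does not assert that a local maximizer has the best ordering of the modes.

## 5. Discussion on the Choice of Criterion

Table 1 applies the test to standard criteria. The third row is the reduction in the normalized mean squared error $\operatorname{tr}(Q_{\theta\theta|x}^{-1}Q_{\theta\theta|x,y})$. The last four rows are divergences between the Gaussian laws of signal plus noise and of noise alone. Positive constant factors are omitted.

| Criterion | $f(\gamma)$ | $\psi(\gamma)$ | $\psi'''$ |
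|---|---|---|---|
| Total SNR | $\gamma$ | $1$ | $0$ |
| Information gain | $\log(1+\gamma)$ | $1+\gamma$ | $0$ |
| Normalized error | $\gamma/(1+\gamma)$ | $(1+\gamma)^2$ | $0$ |
| Kullback–Leibler | $\gamma-\log(1+\gamma)$ | $1+1/\gamma$ | $<0$ |
| Reverse Kullback–Leibler | $\log(1+\gamma)-\gamma/(1+\gamma)$ | $\gamma+2+1/\gamma$ | $<0$ |
| Jeffreys divergence | $\gamma^2/(1+\gamma)$ | $1+1/(\gamma^2+2\gamma)$ | $<0$ |
| Chernoff, $0<a<1$ | $\log(1+a\gamma)-a\log(1+\gamma)$ | $a\gamma+1+a+1/\gamma$ | $<0$ |

*Table 1: Criteria for which a channel of the form (9) is optimal whenever $S$ and $N$ commute.*

The next two examples show that closely related criteria can fail the test.

**Example 2.** Kiefer's criterion of order $r$ [9], applied to the normalized precision $Q_{\theta\theta|x}Q_{\theta\theta|x,y}^{-1}$, is the power mean of order $r$ of its eigenvalues. Maximizing it is problem (3) with $f(\gamma)=((1+\gamma)^r-1)/r$, read as a logarithm at $r=0$. Here

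$$\psi'''(\gamma)=r(1-r^2)(1+\gamma)^{-2-r}.$$

So (2) holds exactly for $-1\le r\le0$ and for $r\ge1$. Every criterion between A-optimality ($r=-1$) and D-optimality ($r=0$) passes. The concave criteria with $0<r<1$, or with finite $r<-1$, all fail.

**Example 3.** Let $Q_{\theta\theta}=Q_{uu}=I$ and $F=aI$. Suppose that the gain $a$ is random and independent of the signals and noises, and that $a^2$ is not almost surely constant. The gain is known at the time of fusion, but not when $G$ is chosen.

Put $h=1/(1+a^2)$. The expected information gain is $D_f$ for $S=MM^T$ and $f(\gamma)=\frac12\mathbb E\log(1+h\gamma)$. With $m_k=\mathbb E[h^k/(1+h\gamma)^k]$ we have $\psi=2/m_1$, and the Cauchy–Schwarz inequality gives

$$\psi''=-4(m_1m_3-m_2^2)/m_1^3<0.$$

If (2) held, then $\psi''(\gamma)\le\psi''(1)<0$ for all $\gamma\ge1$, and $\psi$ would eventually be negative. Hence (2) fails. For every such fading law there is a two-dimensional system, with $MM^T$ and $N$ diagonal and with colored measurement noise, in which every optimal secondary channel mixes the modes.

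## 6. Conclusions

For commuting signal and nuisance covariances, one scalar inequality decides whether a smooth increasing criterion $\sum_jf(\gamma_j)$ always admits an optimal design with non-interfering subchannels. When it holds, the matrix problem reduces to ordering the modes and allocating power.

Two questions remain open here. We have not given an efficient algorithm for the best ordering in general. Also, our proof of necessity uses colored measurement noise, so the class of admissible criteria may be larger if only white noise is allowed.

## Appendix A. Proof of Lemma 1

Let $A(\tau)$ be a smooth curve of positive definite matrices. The Daleckii–Krein formula [10, Section V.3] gives

$$(\operatorname{tr}\ell(A))'=\operatorname{tr}(\ell'(A)A'),\qquad(\operatorname{tr}\ell(A))''=\operatorname{tr}(\ell'(A)A'')+\sum_{a,b}\ell'[\rho_a,\rho_b]\,(A'_{ab})^2. \tag{A.1}$$

The entries are taken in an orthonormal eigenbasis of $A$, with eigenvalues $\rho_a$.

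*Step 1: stationarity.* Put

$$A=S^{-1/2}(L+N)S^{-1/2},\qquad E=S^{1/2}g(A)S^{1/2}\succ0.$$

By (A.1), the gradient of $J$ at $L$ is $E^{-1}$. Stationarity means that $\operatorname{tr}(E^{-1}[\Omega,L])=\operatorname{tr}(\Omega[L,E^{-1}])$ vanishes for every skew-symmetric $\Omega$. Since $[L,E^{-1}]$ is skew-symmetric, it is zero. Thus $[L,E]=0$.

*Step 2: a change of coordinates.* The matrix $O=g(A)^{-1/2}S^{-1/2}E^{1/2}$ satisfies $O^TO=I$. Define

$$H=O^TAO,\qquad T=O^TS^{-1/2}=g(H)^{1/2}E^{-1/2}.$$

Then $TST^T=I$ and $T(L+N)T^T=H$. With $R=g(H)^{-1}$, these relations read

$$S=E^{1/2}RE^{1/2},\qquad L+N=E^{1/2}HRE^{1/2}. \tag{A.2}$$

If $W=[H,L]=0$, then $L$ commutes with every factor on the right sides of (A.2). This proves (a).

Since $[N,S]=0$, we have $[L+N,S]=[L,S]$. Substitute (A.2) and cancel the outer factors $E^{1/2}$. The left side becomes $R[H,E]R$, and the right side becomes $[L,R]=R[g(H),L]R$. Hence

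$$[H,E]=[g(H),L]=:V. \tag{A.3}$$

*Step 3: the direction.* The matrix $W$ is skew-symmetric, and $Z=[W,L]$ is symmetric. Take $\Omega=E^{1/2}WE^{1/2}$. At $\tau=0$, the first two derivatives of $L(\tau)=e^{\tau\Omega}Le^{-\tau\Omega}$ are

$$Y=[\Omega,L]=E^{1/2}ZE^{1/2},\qquad[\Omega,Y]=E^{1/2}(WEZ-ZEW)E^{1/2}.$$

We apply (A.1) to $J(L(\tau))=\operatorname{tr}\ell(T(L(\tau)+N)T^T)$, working in an eigenbasis of $H$. Abbreviate $g[\rho_a,\rho_b]$ to $g_{ab}$, and similarly for higher differences.

The first term of the second derivative is $\operatorname{tr}(E^{-1}[\Omega,Y])=\operatorname{tr}([W,E]Z)$. The Jacobi identity, $[L,E]=0$ and (A.3) give

$$[W,E]=[[H,L],E]=[[H,E],L]=[V,L].$$

For the second term, we have $TYT^T=g(H)^{1/2}Zg(H)^{1/2}$ and $\ell'[\rho_a,\rho_c]=-g_{ac}/(g(\rho_a)g(\rho_c))$. Therefore

$$J''=\sum_{a,c}\big([V,L]_{ac}-g_{ac}Z_{ac}\big)Z_{ca}. \tag{A.4}$$

*Step 4: evaluation.* In this basis, $W_{ab}=(\rho_a-\rho_b)L_{ab}$ and $V_{ab}=g_{ab}W_{ab}$. The recursion for divided differences, which also holds at repeated nodes, gives

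$$g_{ab}-g_{ac}=(\rho_b-\rho_c)g_{abc},\qquad g_{bc}-g_{ac}=(\rho_b-\rho_a)g_{abc}.$$

It follows that

$$
\begin{aligned}
[V,L]_{ac}-g_{ac}Z_{ac}&=\sum_b\big\{(g_{ab}-g_{ac})W_{ab}L_{bc}-(g_{bc}-g_{ac})L_{ab}W_{bc}\big\}\\
&=2\sum_bg_{abc}W_{ab}W_{bc}.
\end{aligned}
$$

Substitution in (A.4) yields

$$J''=2\sum_{a,b,c,d}g_{abc}W_{ab}W_{bc}\big(W_{cd}L_{da}-L_{cd}W_{da}\big).$$

In the second product, rename the indices $(d,a,b,c)$ as $(a,b,c,d)$. Then

$$J''=2\sum_{a,b,c,d}(g_{abc}-g_{bcd})\,W_{ab}W_{bc}W_{cd}L_{da}.$$

Finally, $g_{abc}-g_{bcd}=(\rho_a-\rho_d)g_{abcd}$ and $(\rho_a-\rho_d)L_{da}=-W_{da}$. This is (8). ∎

## Appendix B. Proof of Lemma 2

Denote the sum by $\Theta(g)$. For $g(\rho)=\rho^3$ it equals $\operatorname{tr}(B^4)$, so we may subtract $\delta\rho^3$ from $g$ and assume $\delta=0$.

The terms whose four nodes all equal a given $\rho$ add up to $g'''(\rho)\operatorname{tr}(B_\rho^4)/6\ge0$, where $B_\rho$ is the corresponding principal submatrix. For the other terms, the Peano kernel formula [11] states that

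$$g[\rho_a,\rho_b,\rho_c,\rho_d]=\tfrac12\int g'''(z)\,k_z[\rho_a,\rho_b,\rho_c,\rho_d]\,dz,\qquad k_z(\rho)=(\rho-z)_+^2.$$

If $z$ is not a node, the terms with four equal nodes contribute nothing to $\Theta(k_z)$. It therefore suffices to prove $\Theta(k_z)\ge0$ for such $z$.

Write the nodes above $z$ as $z+\alpha_i$ and those below as $z-\beta_j$. The third divided difference of $k_z$ vanishes if all four nodes lie on one side. With one, three or two nodes above $z$, it equals respectively

$$\frac{\alpha^2}{\prod_{m=1}^3(\alpha+\beta_m)},\qquad\frac{\beta^2}{\prod_{m=1}^3(\alpha_m+\beta)},\qquad\frac{\alpha_1\alpha_2(\beta_1+\beta_2)+\beta_1\beta_2(\alpha_1+\alpha_2)}{\prod_{m,m'=1}^2(\alpha_m+\beta_{m'})}.$$

Let $B_+$ and $B_-$ be the principal blocks of $B$ for the upper and lower nodes. Put $C_{ij}=B_{ij}/(\alpha_i+\beta_j)$, $X=CB_-$ and $Y=B_+C$. We group the cycles $(a,b,c,d)$ by the sides on which their nodes lie.

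The four rotations of the pattern $(+,-,-,-)$ and the four rotations of $(-,+,+,+)$ contribute

$$4\sum_{i,j}\frac{\alpha_i^2|X_{ij}|^2+\beta_j^2|Y_{ij}|^2}{\alpha_i+\beta_j}.$$

For $(+,+,-,-)$, rewrite the numerator of the divided difference as $\alpha_1\beta_1(\alpha_2+\beta_2)+\alpha_2\beta_2(\alpha_1+\beta_1)$. The four rotations of this pattern then contribute

$$8\sum_{i,j}\frac{\alpha_i\beta_j\operatorname{Re}(X_{ij}\overline{Y_{ij}})}{\alpha_i+\beta_j}.$$

These two displays add up to $4\sum_{i,j}|\alpha_iX_{ij}+\beta_jY_{ij}|^2/(\alpha_i+\beta_j)\ge0$. The two alternating patterns contribute

$$2\sum_{j,j'}(\beta_j+\beta_{j'})\big|(C^*\operatorname{Diag}(\alpha)C)_{jj'}\big|^2+2\sum_{i,i'}(\alpha_i+\alpha_{i'})\big|(C\operatorname{Diag}(\beta)C^*)_{ii'}\big|^2,$$

which is also nonnegative. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

*The strict case.* Suppose that $\psi'''<0$ everywhere, that $S\succ0$, and that $K\succ0$ is a local maximizer of $\Phi$ on its orbit. Then $L=K^{-1}$ is a local minimizer of $J$ on its orbit, so the left side of (8) is nonnegative.

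By (7), $g'''\ge6\delta$ on the interval spanned by the eigenvalues of $H$, for some $\delta>0$. Lemma 2, applied to the Hermitian matrix $B=\mathrm iW$, bounds the right side of (8) above by $-2\delta\operatorname{tr}(B^4)$. Hence $W=0$. By Lemma 1(a), $K$ commutes with $S$ and $N$.

*Proof of Lemma 3.* For $\varepsilon>0$, put

$$\psi_\varepsilon(\gamma)=\psi(\gamma)+\frac{\varepsilon}{1+\gamma},\qquad f_\varepsilon(\gamma)=\int_0^\gamma\frac{dz}{\psi_\varepsilon(z)}.$$

Then $f_\varepsilon$ satisfies a3), and $\psi_\varepsilon'''<0$. By monotone convergence, $f_\varepsilon\to f$ pointwise. Since $f-f_\varepsilon$ is nonnegative and increasing, the convergence is uniform on bounded intervals.

Define $\Phi_\varepsilon(K)$ by replacing $f$, $S$, $K$ in (4) with $f_\varepsilon$, $S+\varepsilon I$, $K+\varepsilon I$. Then $\Phi_\varepsilon\to\Phi$ uniformly on the given orbit, which is compact. By the strict case, every local maximizer of $\Phi_\varepsilon$ on this orbit commutes with $S$ and $N$. Any limit point of global maximizers of $\Phi_\varepsilon$, as $\varepsilon\to0$, maximizes $\Phi$ and commutes with $S$ and $N$.

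Now let $K$ be a strict local maximizer of $\Phi$. Choose a compact neighborhood in the orbit on which $K$ is the only maximizer. The maximizers of $\Phi_\varepsilon$ on this neighborhood converge to $K$. For small $\varepsilon$ they are interior, so they commute with $S$ and $N$. Hence $K$ does too. ∎

*Proof of Theorem 2.* The matrices $GO$, with $O$ orthogonal, lie on the sphere. As $O$ ranges over a neighborhood of the identity, $O^TKO$ covers a neighborhood of $K$ in its orbit. Thus $K$ is a local maximizer of $\Phi$ on its orbit, and a strict one in case (a). Lemma 3 gives (a), and the strict case above gives (b). ∎

## Appendix D. Proof of Theorem 1

*(i) implies (ii).* Let $G$ solve (3). Let $\kappa_1\ge\dots\ge\kappa_q$ be the eigenvalues of $K$, which vanish beyond index $m=\min(t,q)$. The matrix $Q_{vv}^{-1/2}GG^TQ_{vv}^{-1/2}$ has the same nonzero eigenvalues as $K$. The trace of a product of two symmetric matrices is at least the sum of products of their oppositely ordered eigenvalues. Therefore

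$$P\ge\operatorname{tr}\big(Q_{vv}\cdot Q_{vv}^{-1/2}GG^TQ_{vv}^{-1/2}\big)\ge\sum_{k=1}^m\sigma_k^2\kappa_k.$$

By Lemma 3, the orbit of $K$ contains a matrix $K^*$ that commutes with $S$ and $N$ and satisfies $\Phi(K^*)\ge\Phi(K)$. Diagonalize the three matrices together, so that $K^*=U\operatorname{Diag}(\kappa_1,\dots,\kappa_q)U^T$. Define $G^*$ by (9) with $\Lambda_{kk}^2=\sigma_k^2\kappa_k$. Then $G^*$ is feasible and $G^{*T}Q_{vv}^{-1}G^*=K^*$, so $G^*$ is optimal.

*(ii) implies (iii).* Every matrix of the form (9) has non-interfering subchannels.

*(iii) implies (i).* Suppose that (i) fails. By (7), $g'''<0$ on some interval $[\rho_1,\rho_2]$ with $0<\rho_1<\rho_2$. Write $g_a'=g'(\rho_a)$. Since $g'$ is strictly concave on this interval,

$$\Delta:=g[\rho_1,\rho_2]-\tfrac12(g_1'+g_2')>0.$$

For small $\varepsilon>0$, take $S=\operatorname{Diag}(s_1,s_2)$ and $N=\operatorname{Diag}(\rho_1s_1,\rho_2s_2)$, with

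$$1/s_a=g(\rho_a)(1+2\varepsilon g_a'),\qquad P=4/\varepsilon.$$

For invertible $G$, write $K^{-1}=\varepsilon Y$. By (6) and (A.1), uniformly for bounded $Y$,

$$
\begin{aligned}
-D_f(G)&=\operatorname{tr}\ell\big(\operatorname{Diag}(\rho_1,\rho_2)+\varepsilon S^{-1/2}YS^{-1/2}\big)\\
&=\ell(\rho_1)+\ell(\rho_2)+\varepsilon\operatorname{tr}Y+\varepsilon^2\mathcal E(Y)+o(\varepsilon^2),
\end{aligned} \tag{D.1}
$$

where

$$\mathcal E(Y)=2\sum_ag_a'Y_{aa}-\tfrac12\sum_{a,b}g[\rho_a,\rho_b]Y_{ab}^2.$$

The mixing design

$$G_0=\frac1{\sqrt{2\varepsilon}}\begin{pmatrix}1&-1\\\sqrt3&\sqrt3\end{pmatrix}\quad\text{has power }P\text{ and gives}\quad Y_0=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Substitution shows that

$$\mathcal E(\operatorname{Diag}(1,3))=\mathcal E(\operatorname{Diag}(3,1))=\tfrac32(g_1'+g_2')=\mathcal E(Y_0)+\Delta. \tag{D.2}$$

If (iii) holds, then for each small $\varepsilon$ there is a feasible $G$ with non-interfering subchannels and $D_f(G)\ge D_f(G_0)$. As $\varepsilon\to0$, we have $D_f(G_0)\to f(1/\rho_1)+f(1/\rho_2)$. By (5), a singular matrix achieves at most $f(1/\rho_1)$. So $G$ is invertible for small $\varepsilon$.

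Since $Q_{vv}$ is diagonal with distinct entries, $GSG^T$ and $GNG^T$ are diagonal. Hence so is

$$(GNG^T)(GSG^T)^{-1}=G\operatorname{Diag}(\rho_1,\rho_2)G^{-1}.$$

As $\rho_1\ne\rho_2$, the matrix $G$ has one nonzero entry in each row and column. Thus $Y$ is diagonal. Let $y_k$ be its entry for the mode sent to output $k$. The power constraint reads $1/y_1+9/y_2\le4$. By the Cauchy–Schwarz inequality, $\operatorname{tr}Y\ge4$, with equality only at $(y_1,y_2)=(1,3)$.

The inequality $D_f(G)\ge D_f(G_0)$ gives

$$\sum_a\big\{\ell(\rho_a+\varepsilon Y_{aa}/s_a)-\ell(\rho_a)\big\}=O(\varepsilon).$$

Since $\ell'>0$, it follows that $Y$ stays bounded. We may therefore apply (D.1) to obtain

$$\operatorname{tr}Y+\varepsilon\mathcal E(Y)\le4+\varepsilon\mathcal E(Y_0)+o(\varepsilon).$$

Together with $\operatorname{tr}Y\ge4$, this shows that $\operatorname{tr}Y\to4$ and $\mathcal E(Y)\le\mathcal E(Y_0)+o(1)$. Every limit point of $Y$ is then $\operatorname{Diag}(1,3)$ or $\operatorname{Diag}(3,1)$. This contradicts (D.2), because $\Delta>0$. ∎

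## Appendix E. Proof of Proposition 1

Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the eigenvalues of $N^{-1}S$. By (5), a singular $G$ has $D_f(G)\le\sum_{j<q}f(\lambda_j)$. On the other hand, $D_f(cI)\to\sum_{j\le q}f(\lambda_j)$ as $c\to\infty$. So every solution $G$ is invertible when $P$ is large.

Suppose that such a solution has non-interfering subchannels. After rotating the outputs, we may assume that $Q_{vv}$, $\Sigma_1=GSG^T$ and $\Sigma_2=GNG^T+Q_{vv}$ are diagonal. Then $\Gamma=\Sigma_2^{-1}\Sigma_1$ and $C=f'(\Gamma)\Sigma_2^{-1}$ are positive diagonal matrices, and

$$dD_f=\operatorname{tr}(C\,d\Sigma_1)-\operatorname{tr}(C\Gamma\,d\Sigma_2).$$

The Lagrange condition is $CGS-C\Gamma GN=\mu G$ for some scalar $\mu$. Multiplying on the right by $G^T$ gives $C\Gamma Q_{vv}=\mu GG^T$. Thus $\mu\ne0$ and $GG^T$ is diagonal. The normalized rows of $G$ then form an orthonormal basis that diagonalizes both $S$ and $N$. This contradicts $SN\neq NS$. ∎
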